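# A Sharp Trade-Off Between Mean and Shape Errors in Regularized Cauchy Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularized Cauchy estimator of Sun, Babu, and Palomar shrinks the covariance matrix with weight $\alpha$ and the mean with weight $\gamma$, and it is known to be unique when $\gamma\ge\alpha$. We determine the statistical cost of this condition. We consider $N$ compound-Gaussian samples in dimension $K$, with $N$ large and at most proportional to $K$, under texture conditions that admit Student's t-distributions. Suppose that the covariance target is exact, and let $K/\sqrt N\le\varepsilon\le cK$. For some true means, with high probability, every tuning with $\gamma\ge\alpha>0$ whose shape error is at most $\varepsilon$ has a squared mean error of order at least $K^2/(N\varepsilon)$. This includes tunings chosen by an oracle, and the bound is attained up to constants. Hence the best worst-case sum of the two errors has order $K/\sqrt N$ when $\gamma\ge\alpha$, whereas a suitable $\gamma<\alpha$ gives the optimal order $K/N$. Changing one coefficient of the loss yields an estimator that is unique, needs no target for the mean, has a convergent algorithm, and attains the order $K/N$.**

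***Index Terms*—Finite-sample analysis, lower bounds, regularization, robust estimation, shrinkage.**

## I. Introduction

Estimating a mean and a covariance matrix from a short record of heavy-tailed data calls for two corrections to the sample averages. Extreme observations must be down-weighted, and the missing information must be supplied by a prior. Tyler's estimator [2] makes the first correction when the mean is known, and the Student's t maximum likelihood estimators [3], [4] make it when the mean is unknown. For centered data, shrinkage versions were developed in [5]–[8], and their existence and uniqueness are now understood for broad classes of geodesically convex penalties [9], [10].

Sun, Babu, and Palomar [1] combined the two corrections for the joint problem. They added to the Cauchy loss a penalty of weight $\alpha$ on the shape of the covariance matrix and a penalty of weight $\gamma$ on the mean. Their estimator can exist with fewer samples than dimensions. They proved that it is unique, and that their majorization-minimization algorithms find it, when $\gamma\ge\alpha$. To use this guarantee, a user who trusts the covariance target must put at least as much weight on the mean target. The effect of this coupling on accuracy was not studied in [1].

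The error analyses available for related estimators do not address the question. Finite-sample bounds for Tyler's estimator [11], random matrix limits for regularized estimators [12], [13], and concentration results for their weights [14], [15] all concern scatter equations with no jointly estimated mean. We are not aware of an earlier finite-sample error bound, upper or lower, for the estimator of [1].

This paper shows that the coupling changes the rate of estimation. We work with compound-Gaussian samples and $N$ at most proportional to $K$, under the conditions of Section II. When the covariance target is exact and $K/\sqrt N\le\varepsilon\le cK$, the results are as follows. All entries are orders of magnitude, in the worst case over the true mean.

| Estimator | Best squared mean error at shape error $\varepsilon$ | Best sum of the errors |
|---|---|---|
| [1] with $\gamma\ge\alpha>0$, even with oracle tuning | $K^2/(N\varepsilon)$ | $K/\sqrt N$ |
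| [1] with $\gamma<\alpha$ | $K/N$ | $K/N$ |
| Balanced estimator of Section V (unique) | $K/N$ | $K/N$ |

For example, when $N=K$, the total error in the first row grows as $\sqrt K$, while it stays bounded in the other two. The order $K/N$ cannot be improved by any estimator, already for Gaussian samples. If $N\ge CK^{2/3}$, using the sample mean as the target does not remove the lower bound $K/\sqrt N$, since a single observation with a large texture is enough to produce it.

Section II describes the estimator and the model. Section III gives the lower bounds and Section IV the matching upper bounds. Section V introduces the balanced estimator and its algorithm, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, $|v|_R^2=v^\top R^{-1}v$, and $\|\cdot\|$ is the spectral norm. The letters $c,C$ denote positive constants that depend only on the model parameter $\kappa$ of Section II-B and may change between occurrences. Constants with subscripts also depend only on $\kappa$ but stay fixed. "With high probability" means with probability at least $1-Ce^{-cK}$. Points in $\mathbb R^K$ are in general position if any $K+1$ or fewer of them are affinely independent.

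## II. Regularized Estimation of Mean and Covariance Matrix

### A. The Estimator

Let $x_1,\dots,x_N\in\mathbb R^K$ be the samples, and let $t\in\mathbb R^K$ and $T\succ0$ be the targets. Throughout, $\alpha>0$ and $\gamma\ge0$. For $A>0$, $\mu\in\mathbb R^K$ and $R\succ0$, define

$$
\begin{aligned}
F(\mu,R)={}&A\log\det R+(K+1)\sum_{i=1}^N\log\left(1+|x_i-\mu|_R^2\right)\\
&+2\gamma\log\left(1+|t-\mu|_R^2\right)+2\alpha K\log\operatorname{Tr}(R^{-1}T).
\end{aligned}\tag{1}
$$

With $A=N+2\alpha$, this is twice the objective of [1], and we call it the *original loss*. We keep $A$ free because Section V uses another value. Set

$$
G=N(K+1)+2\gamma+2\alpha K-AK,\qquad \ell=\frac{K+1}{A},\qquad q=\frac{\ell}{1-\ell},\tag{2}
$$

where $q$ is used only when $A>K+1$. For the original loss, $G=N+2\gamma$, so $\gamma\ge\alpha$ is equivalent to $G\ge A$.

By [1, Theorem 2], the original loss has a minimizer if $t,x_1,\dots,x_N$ are in general position and $\min\{A,G\}>K+1$. By [1, Theorem 4], this minimizer is unique if also $\gamma\ge\alpha$.

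### B. Sampling Model

We assume that

$$
x_i=\mu_0+\sqrt{\tau_i}\,z_i,\qquad z_1,\dots,z_N\ \text{independent }\mathcal N(0,R_0),\tag{3}
$$

with deterministic textures $\tau_i>0$. For a fixed $\kappa\ge1$ and a sufficiently large constant $N_0$, we require

$$
N_0\le N\le\kappa K,\qquad \frac1N\sum_{i=1}^N\frac1{\tau_i}\le\kappa,\qquad \#\{i:\tau_i\le\kappa\}\ge\frac N2.\tag{4}
$$

Conditions (3) and (4) are in force in every probabilistic statement. Up to half of the textures may be arbitrarily large. Random textures independent of the $z_i$ are handled by conditioning. In particular, the textures of a Student's t-distribution with any $\nu>0$ degrees of freedom satisfy (4) with probability tending to one as $N\to\infty$, for a suitable $\kappa$. The targets are deterministic unless stated otherwise.

### C. Error Measures

As in [1], the covariance matrix is estimated up to scale. Define

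$$
\mathcal E(R,T)=\frac1K\operatorname{Tr}(T^{-1}R)\operatorname{Tr}(R^{-1}T)-K,\qquad e_R=\mathcal E(R,R_0),\qquad e_\mu=|\mu-\mu_0|_{R_0}^2.\tag{5}
$$

If $r_1,\dots,r_K$ are the eigenvalues of $T^{-1}R$ scaled to have average one, then $\mathcal E(R,T)=\sum_j(r_j-1)^2/r_j$.

We call $e_\mu+e_R$ the total error. When $R$ is scaled so that $\operatorname{Tr}(R_0^{-1}R)=K$, the symmetrized Kullback–Leibler divergence between $\mathcal N(\mu,R)$ and $\mathcal N(\mu_0,R_0)$ is at least a quarter of the total error. The simulations in [1] instead scale both matrices to unit trace, which multiplies $e_\mu$ by $\operatorname{Tr}R_0$. Our trade-off between $e_\mu$ and $e_R$ involves no choice of weighting, but our rates for the total error refer to the unweighted sum.

## III. Lower Bounds in the Uniqueness Region

We begin with identities that hold for every sample. An affine change of coordinates alters $F$ by a constant, so we may take $T=I$.

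**Proposition 1:** Let $T=I$ and let $(\mu,R)$ be a stationary point of (1). There are $b\in(0,1]$, $\lambda>0$ and positive weights $\pi_1,\dots,\pi_N$ with sum one such that the following holds. Put $s=Gb/A$ and

$$
m=\sum_i\pi_ix_i,\quad S=\sum_i\pi_i(x_i-m)(x_i-m)^\top,\quad \delta=m-t,\quad \xi=(1-b)\,\delta^\top(\lambda I+S)^{-1}\delta.
$$

Then

$$
\mu=t+b\delta,\qquad R=sM,\qquad M:=\lambda I+S+(1-b)\delta\delta^\top,\tag{6}
$$

$$
\lambda\operatorname{Tr}M^{-1}=2\alpha K/A,\tag{7}
$$

$$
\pi_i\left(s+|x_i-\mu|_M^2\right)=\ell\quad\text{for every }i,\tag{8}
$$

$$
G(1-b)+Ab\,\frac{\xi}{1+\xi}=2\gamma.\tag{9}
$$

*Proof:* See Appendix A. ∎

The number $b$ is the total weight of the data in the estimated mean. For the original loss, (9) gives

$$
b=\frac{N}{2(\gamma-\alpha)+A/(1+\xi)}.
$$

For instance, with the values $N=80$, $\alpha=160$, $\gamma=360$ used in [1, Fig. 4], the target receives more than 80% of the weight, whatever the data are. Writing $\rho=N/A$, we obtain

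$$
b\le\rho(1+\xi)\le\rho+\rho\,|\delta|^2/\lambda\qquad\text{if }\gamma\ge\alpha.\tag{10}
$$

This inequality drives the lower bound. An accurate shape estimate forces both $\rho$ and $\rho/\lambda$ to be small. The estimated mean then stays near $t$ even when $t$ is far from the data.

**Theorem 2:** There are constants $c_*,c_0>0$ with the following property. Let $T=R_0$ and $K/N\le\varepsilon\le c_0K$, and suppose that $|t-\mu_0|_{R_0}=\Delta$, where

$$
\Delta^2=c_*\frac{K^2}{N\varepsilon}.\tag{11}
$$

With high probability, simultaneously for all $\gamma\ge\alpha>0$, every stationary point of the original loss satisfies

$$
e_R>\varepsilon\qquad\text{or}\qquad e_\mu\ge c\,\frac{K^2}{N\varepsilon}.
$$

*Proof:* See Appendix C. ∎

Because the statement is simultaneous in $(\alpha,\gamma)$, it applies to cross-validation and to an oracle that knows $(\mu_0,R_0)$. In particular, if a tuning rule in this region achieves $e_R/K\to0$ in probability, uniformly in $\mu_0$, then its worst-case mean error has a larger order than $K/N$.

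Some experiments in [1] compute $t$ from the samples. The next theorem covers such targets, under an extra condition on the textures and for a smaller range of $\varepsilon$.

**Theorem 3:** Let $T=R_0$, and assume that $\tau_i\ge1/\kappa$ for all $i$. Let $K/N\le\varepsilon\le c_0N$ and define $\Delta$ by (11). With high probability, simultaneously for all $t$ with $|t-\mu_0|_{R_0}\le\Delta$ and all $\gamma\ge\alpha>0$, every stationary point of the original loss with $e_R\le\varepsilon$ satisfies

$$
|\mu-t|_{R_0}\le\Delta/4.
$$

*Proof:* See Appendix D. ∎

Thus a pilot estimate whose error lies between $\Delta/2$ and $\Delta$ passes at least half of that error to the joint estimator.

**Corollary 4:** Let $T=R_0$, let $N\ge(K/c_0)^{2/3}$, and let $t$ be the sample mean. Take $\tau_2=\dots=\tau_N=1$ and $\tau_1=c_*N^{3/2}/2-N+1$. For every $\mu_0$, with high probability, all stationary points of the original loss for all $\gamma\ge\alpha>0$ have $e_\mu+e_R\ge cK/\sqrt N$.

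*Proof:* Take $\varepsilon=K/\sqrt N$ in Theorem 3, and note that $\tau_1\ge1$ for $N\ge N_0$. The variable $|t-\mu_0|_{R_0}^2$ is distributed as $\Delta^2\chi_K^2/(2K)$, so it lies in $[\Delta^2/4,\Delta^2]$ with high probability. Hence either $e_R>\varepsilon$ or $e_\mu\ge\Delta^2/16$. ∎

## IV. Matching Upper Bounds

The upper bound holds for the general loss (1) and allows an inexact covariance target. It uses one of the following conditions, where $C_0\ge\kappa+2$ is a constant fixed in Appendix B:

**(C1)** $\min\{A,G\}\ge C_0K$;

**(C2)** $N\le K/2$ and $G\ge A>K+1$.

**Theorem 5:** Let $\kappa^{-1}T\preceq R_0\preceq\kappa T$, and fix any $t$ and $\mu_0$. With high probability, the following holds for all parameters that satisfy $2\gamma<G\le A\le NK/8$ and either (C1) or (C2). With $\xi_0=2\gamma/(A-2\gamma)$, every stationary point of (1) satisfies

$$
e_\mu\le C\,\frac KN\left(1+\frac{\xi_0}{q}\right),\qquad \mathcal E(R,T)\le C\,(N\ell q+\xi_0).\tag{12}
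$$

*Proof:* See Appendix E. ∎

To interpret $\xi_0$, note that for $\delta\ne0$, (6) can be written as

$$
\mu=m-\frac{\xi}{\delta^\top(\lambda I+S)^{-1}\delta}\,\delta .
$$

This has the form of a James–Stein rule [16] with shrinkage constant $\xi$, and the proof shows that $\xi\le\xi_0$. For the original loss, $\xi_0=2\gamma/(N+2\alpha-2\gamma)$. Increasing $\alpha$ alone reduces this constant, whereas increasing $\alpha=\gamma$ enlarges it.

**Corollary 6:** Let $T=R_0$ and consider the original loss.

(i) Given $K/\sqrt N\le\varepsilon\le c_0K$, choose $\alpha=\gamma$ so that $N\ell q=\varepsilon$. For every $\mu_0$, with high probability the estimator exists and satisfies $e_R\le C\varepsilon$ and $e_\mu\le CK^2/(N\varepsilon)$.

(ii) Among all tuning rules with $\gamma\ge\alpha>0$, the smallest total error that can be guaranteed with high probability for every $\mu_0$ has order $K/\sqrt N$.

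(iii) Choose $N+2\gamma=C_0K$ and $N+2\alpha=NK/8$. For every $\mu_0$, with high probability a minimizer exists, and every stationary point satisfies $e_\mu\le CK/N$ and $e_R\le C/N$.

*Proof:* General position holds almost surely, so existence will follow from Section II-A once (C1) or (C2) is checked.

(i) The equation $\ell^2/(1-\ell)=\varepsilon/N$ has one root in $(0,1)$, and it satisfies

$$
\tfrac12\min\{1,\sqrt{\varepsilon/N}\}\le\ell\le\sqrt{\varepsilon/N}.
$$

If $N\le K/2$, then (C2) holds. Otherwise $\ell\le\sqrt{2c_0}$, and (C1) holds because $c_0$ is small. In both cases $A>N$, so $\alpha>0$. Since $\varepsilon/N\ge1/(\kappa\sqrt N)$, we have $\ell\ge cN^{-1/4}$, and hence $A\le NK/8$. Finally, $\xi_0\le A/N\le2K/(N\ell)$. This gives $\xi_0/q\le2K/\varepsilon$ and $\xi_0\le CKN^{-3/4}\le C\varepsilon$. Now apply (12).

(ii) Take $\varepsilon=K/\sqrt N$ in (i) and in Theorem 2.

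(iii) For $N\ge N_0$ we have $A\ge2G$, so (C1) holds and $\xi_0\le16C_0/N$. Both $\ell$ and $q$ have order $1/N$. Apply (12). ∎

The order $K/N$ is optimal by the usual Bayesian argument. Take all $\tau_i=1$ and draw $\mu_0$ from $\mathcal N(0,R_0/N)$. The posterior is Gaussian with covariance $R_0/(2N)$. Therefore any estimator has $e_\mu\le K/(4N)$ with average probability at most $\Pr(\chi_K^2\le K/2)$, which is exponentially small in $K$.

## V. A Balanced Estimator and Its Algorithm

The tuning in Corollary 6(iii) lies outside the uniqueness theorem of [1]. Uniqueness and the optimal rate can be obtained together by changing $A$. For $0\le\gamma\le\alpha$, define the *balanced loss* to be (1) with

$$
A=N+2\alpha-\frac{2(\alpha-\gamma)}{K+1}.\tag{13}
$$

This is the value for which $G=A$. It satisfies $A\ge N+2\gamma$, and it gives the original loss when $\gamma=\alpha$. When $\gamma=0$, the target $t$ disappears and the estimator is translation equivariant.

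We use the augmentation of [1], [3], [4]:

$$
\bar x=\begin{bmatrix}x\\1\end{bmatrix},\qquad \bar T=\begin{bmatrix}T&0\\0&0\end{bmatrix},\qquad \Sigma=\begin{bmatrix}R+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix}.
$$

Let $(a_j,B_j)$ run over the pairs $(K+1,\bar x_i\bar x_i^\top)$, $(2\gamma,\bar t\bar t^\top)$ and $(2\alpha K,\bar T)$. Then

$$
F=A\log\det\Sigma+\sum_ja_j\log\operatorname{Tr}(\Sigma^{-1}B_j).\tag{14}
$$

Condition (13) says that $\sum_ja_j=A(K+1)$, so (14) is invariant under scaling of $\Sigma$. Matching a penalty to this augmentation also appears, for Gaussian mixtures, in [17]. The following iteration extends [1, Algorithm 3] to $\gamma<\alpha$.

**Algorithm 1: Majorization-Minimization for the Balanced Loss**

1) Choose any $\Sigma\succ0$ of order $K+1$.

2) Repeat

$$
\Sigma^+=\frac1A\sum_j\frac{a_jB_j}{\operatorname{Tr}(\Sigma^{-1}B_j)},\qquad \Sigma\leftarrow\frac{\Sigma^+}{\Sigma^+_{K+1,K+1}}.
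$$

**Theorem 7:** Let $0\le\gamma\le\alpha$, and let $A$ in (13) satisfy $K+1<A<N(K+1)$. If $t,x_1,\dots,x_N$ are in general position, the balanced loss has exactly one stationary point. It is the global minimizer, and Algorithm 1 converges to it.

*Proof:* See Appendix F. ∎

**Corollary 8:** Let $\kappa^{-1}T\preceq R_0\preceq\kappa T$. Use the balanced loss with $\gamma=0$ and $A\le NK/8$, and assume (C1) or (C2). For every $\mu_0$, the estimator exists and is unique almost surely, and with high probability

$$
e_\mu\le CK/N,\qquad \mathcal E(R,T)\le CN\ell q.
$$

*Proof:* Apply Theorem 7, and Theorem 5 with $\xi_0=0$. ∎

When $T=R_0$, the value of $A$ used in Corollary 6(i) therefore gives the same bound $C\varepsilon$ on the shape error, while the worst-case mean error falls from order $K^2/(N\varepsilon)$ to order $K/N$.

## VI. Conclusion

Under the model (3), (4) with an exact covariance target, we have determined the trade-off between mean and shape errors imposed by the condition $\gamma\ge\alpha$ of [1]. The bounds match up to constants for shape errors between $K/\sqrt N$ and $c_0K$. No tuning rule in that region improves on the worst-case total error $K/\sqrt N$. The optimal order $K/N$ is reached by leaving the region, or by balancing the coefficient of the log-determinant, which also preserves uniqueness.

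## Appendix

### A. Proof for Proposition 1

Put $x_0=t$, $g_0=2\gamma/(1+|t-\mu|_R^2)$, and $g_i=(K+1)/(1+|x_i-\mu|_R^2)$ for $i\ge1$. Stationarity means

$$
\sum_{j=0}^Ng_j(x_j-\mu)=0,\qquad AR=\sum_{j=0}^Ng_j(x_j-\mu)(x_j-\mu)^\top+\frac{2\alpha K}{\operatorname{Tr}R^{-1}}I.\tag{15}
$$

Multiplying the second equation by $R^{-1}$ and taking the trace gives $\sum_jg_j=G$, as in [4] and [1, Appendix C].

Define $b=1-g_0/G$ and $\pi_i=g_i/(Gb)$. The first equation gives $\mu=t+b\delta$. The sum in the second equals $Gb[S+(1-b)\delta\delta^\top]$. Taking $\lambda=2\alpha K/(Gb\operatorname{Tr}R^{-1})$ yields (6) and (7). Since $Gb=As$, the definition of $g_i$ is (8).

The definition of $g_0$ reads $G(1-b)(1+b^2|\delta|_M^2/s)=2\gamma$. The Sherman–Morrison formula gives $(1-b)|\delta|_M^2=\xi/(1+\xi)$, and (9) follows. ∎

### B. Auxiliary Lemmas

In Appendices B–E we choose coordinates in which $T=I$ and $\mu_0=0$. Then $\kappa^{-1}I\preceq R_0\preceq\kappa I$ and $x_i=\sqrt{\tau_i}z_i$. Write $Z=[z_1,\dots,z_N]$. By (4), taking $N_0$ large also makes $K$ large.

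**Lemma 9:** There are $0<c_1\le1\le C_1$ such that, for each fixed $t$, the following hold with high probability.

(E1) $\|Z\|^2\le C_1K$.

(E2) Each $z_i$ has squared distance at least $c_1K$ from $\operatorname{span}\{t\}$.

(E3) If $N\le K/2$, each $z_i$ has squared distance at least $c_1K$ from $\operatorname{span}\{t,z_j:j\ne i\}$, and $t$ has squared distance at least $c_1|t|^2$ from $\operatorname{span}\{z_1,\dots,z_N\}$.

(E4) If $R_0=I$, there is a symmetric $Y$ with $\operatorname{Tr}Y=0$, $\|Y\|\le C_1$, and $z_i^\top Yz_i\ge|z_i|^2/2$ for all $i$.

*Proof:* We use two standard bounds. A standard Gaussian $K\times N$ matrix has norm above $\sqrt K+\sqrt N+u$ with probability at most $e^{-u^2/2}$ [18]. Also, $\Pr(|\chi_n^2-n|>2\sqrt{nu}+2u)\le2e^{-u}$ [19]. The first bound gives (E1).

If $P$ is an orthogonal projector of rank $n\ge K/2$ that is independent of $z_i$, then $|Pz_i|^2$ stochastically dominates $\chi_n^2/\kappa$. A union bound gives (E2) and the first part of (E3). For the second part, apply $R_0^{-1/2}$, which changes ratios of squared lengths by a factor of at most $\kappa^2$. The span of the samples becomes uniformly distributed. The relative squared distance of a fixed nonzero vector from it is distributed as $\chi^2_{K-N}/(\chi^2_{K-N}+\chi^2_N)$ with independent summands, and this exceeds $1/4$ with high probability.

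For (E4), take $Y=ZZ^\top/K-K^{-2}\operatorname{Tr}(ZZ^\top)I$. It has trace zero, and (E1) gives $\|Y\|\le C_1$. Moreover,

$$
\frac{z_i^\top Yz_i}{|z_i|^2}=\frac{|z_i|^2}{K}+\frac1K\sum_{j\ne i}\frac{(z_j^\top z_i)^2}{|z_i|^2}-\frac{\operatorname{Tr}(ZZ^\top)}{K^2}.
$$

The three terms are distributed as $\chi^2_K/K$, $\chi^2_{N-1}/K$ and $\chi^2_{NK}/K^2$. With high probability each is within $1/8$ of its mean, for all $i$. The right side is then at least $5/8-1/K\ge1/2$. ∎

From now on we work on this event, and the arguments are deterministic. Fix $C_0=\max\{16C_1/c_1,\kappa+2\}$. We record three facts about a stationary point.

First, let $\omega=\max_i\pi_i\tau_i$. Then

$$
S+mm^\top=\sum_i\pi_ix_ix_i^\top\preceq C_1K\omega I.\tag{16}
$$

Second, for an affine function $f$ with gradient $v$, (6) gives

$$
Q(f):=\lambda|v|^2+\sum_j\pi_jf(x_j)^2+\frac{1-b}{b}f(t)^2=\frac{f(\mu)^2}{b}+v^\top Mv.
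$$

By the Cauchy–Schwarz inequality,

$$
b+|x_i-\mu|_M^2=\max_{f\ne0}\frac{f(x_i)^2}{Q(f)}.\tag{17}
$$

Third, the matrix $W=M/\lambda-I$ is positive semidefinite and has rank at most $N$. Let $w_1\ge\dots\ge w_K$ be its eigenvalues, and put $U=\sum_jw_j$ and $V=\sum_jw_j/(1+w_j)$. Then $V\le U$ and

$$
\mathcal E(R,I)=\frac{(K+U)(K-V)}{K}-K=U-V-\frac{UV}{K}.\tag{18}
$$

For the original loss, (7) gives $V=NK/A=\rho K$.

The next two lemmas control the sample weights. Separating one sample from the rest is a familiar step in the analysis of robust scatter estimators [12]–[15]. Formula (17) lets us do so with an estimated mean.

**Lemma 10:** Under (C1) or (C2), $\|S\|+|m|^2\le C\lambda q$ and $\lambda q\ge cK/N$.

*Proof:* It suffices to prove $K\omega\le C\lambda q$. The first claim then follows from (16), and the second from $1=\sum_i\pi_i\le\omega\sum_i\tau_i^{-1}\le\kappa N\omega$. Choose $i$ with $\pi_i\tau_i=\omega$.

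Assume (C1). By (E2), there is a unit vector $v\perp t$ with $h:=v^\top x_i\ge\sqrt{c_1K\tau_i}$. We have $b\pi_i=g_i/G\le2/C_0$. Hence (16) gives

$$
b^2|m|^2\le C_1Kb\pi_i\tau_i\le h^2/4,
$$

and so $v^\top(x_i-\mu)=h-bv^\top m\ge h/2$. Since $v^\top\delta=v^\top m$, (16) also gives $v^\top Mv\le\lambda+C_1K\omega$. By (8) and the Cauchy–Schwarz inequality,

$$
\ell\ge\pi_i\frac{(v^\top(x_i-\mu))^2}{v^\top Mv}\ge\frac{c_1K\omega}{4(\lambda+C_1K\omega)}.\tag{19}
$$

As $\ell\le2/C_0\le c_1/(8C_1)$, this implies $K\omega\le8\ell\lambda/c_1\le8q\lambda/c_1$.

Assume (C2). By (E3), we may also take $v$ orthogonal to every $x_j$ with $j\ne i$. Since $G\ge A$, we have $s\ge b$. Using $f(x)=v^\top x$ in (17), we obtain from (8) that $\ell\ge\pi_ih^2/(\lambda+\pi_ih^2)$. Therefore $c_1K\omega\le\pi_ih^2\le\lambda q$. ∎

**Lemma 11:** Suppose that $A>K+1$ and $|m|^2\le C(\lambda q+K)$. Suppose also that either

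(a) $G\le A\le NK/8$, or

(b) the loss is the original one, $A\ge C_0K$, and $|t|^2\le K$.

Then $\lambda q\le CK/N$.

*Proof:* By (4), there is an index $i$ with $\tau_i\le\kappa$ and $\pi_i\le2/N\le1/2$. It satisfies $|x_i|^2\le CK$.

(a) Let $m'=\sum_{j\ne i}\pi_jx_j/(1-\pi_i)$, so that $x_i-m'=(x_i-m)/(1-\pi_i)$. Put

$$
\Gamma=\frac{\pi_i}{1-\pi_i}+\frac{\pi_i|x_i-m'|^2}{\lambda}.
$$

For affine $f$, write $f(x_i)=f(m')+v^\top(x_i-m')$. The Cauchy–Schwarz and Jensen inequalities give

$$
\pi_if(x_i)^2\le\Gamma\left[(1-\pi_i)f(m')^2+\lambda|v|^2\right]\le\Gamma\left[Q(f)-\pi_if(x_i)^2\right].
$$

Here $s\le b$, so (8) and (17) yield $\ell\le\Gamma/(1+\Gamma)$. Thus

$$
q\le\Gamma\le\frac4N+\frac{Cq}{N}+\frac{CK}{N\lambda}.
$$

Since $q\ge\ell\ge8/N$ and $N\ge N_0$, the first two terms sum to at most $3q/4$, and the claim follows.

(b) By (9), $s=\rho+b\xi/(1+\xi)\le\rho+|\delta|^2/\lambda$. Also, $|\mu|\le\max\{|m|,|t|\}$ and $q\le2\ell$. Hence (8) gives

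$$
\ell\le\frac2N\left(\rho+\frac{|\delta|^2+|x_i-\mu|^2}{\lambda}\right)\le\frac{2\ell}{K+1}+\frac{C\ell}{N}+\frac{CK}{N\lambda}.
$$

The first two terms sum to at most $\ell/2$ for $N\ge N_0$, and the claim follows. ∎

The last lemma shows that a small shape error requires strong regularization.

**Lemma 12:** There is $c_2\in(0,1]$ with the following property. Let $R_0=I$. If a stationary point of the original loss has $e_R\le\varepsilon\le c_2K$, then

$$
A>K+1,\qquad \ell q\le C\varepsilon/N,\qquad U\le C\left(\varepsilon+\sqrt{N\varepsilon}\right).
$$

The proof uses only (E1), (E4) and the bounds $|z_i|^2\ge c_1K$, so the conclusion holds simultaneously for all $t$.

*Proof:* Suppose first that $N\le K/2$. Chebyshev's sum inequality, applied to the first $N$ terms of the sequences $w_j$ and $w_j/(1+w_j)$, gives $UV\le N(U-V)$. By (18), $UV\le2N\varepsilon$.

Since $NK/A=V<N$, we have $A>K$. Rearranging Chebyshev's inequality gives $U\ge NV/(N-V)=NK/(A-K)$. Consequently,

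$$
A(A-K)\ge\frac{NK^2}{2\varepsilon}\ge\frac{NK}{2}.
$$

For $N\ge N_0$ this forces $A-K\ge2$. Hence

$$
\ell q=\frac{(K+1)^2}{A(A-K-1)}\le\frac{8K^2}{A(A-K)}\le\frac{16\varepsilon}{N}.
$$

Also, $V\le\sqrt{2N\varepsilon}$ and $V\le K/2$, so (18) gives $U\le2(\varepsilon+\sqrt{2N\varepsilon})$.

Now suppose that $N>K/2$. We first prove that

$$
\operatorname{Tr}(YW)\ge U/8-Cw_1.\tag{20}
$$

Let $y_i=x_i-m$, and write $m=|m|v$ with $|v|=1$. By (E4) and Young's inequality, there is $C_2\ge1$ such that

$$
y_i^\top Yy_i\ge\tfrac12|x_i|^2-2C_1|x_i||m|-C_1|m|^2\ge\tfrac14|y_i|^2-C_2|m|^2.
$$

Put $\theta=1/(32C_2)$, and call $i$ regular if $(v^\top z_i)^2\le\theta|z_i|^2$. For regular $i$, we have $|y_i|^2\ge|x_i|^2-(v^\top x_i)^2\ge|x_i|^2/2$. Since $|m|=v^\top x_i-v^\top y_i$, it follows that $|m|^2\le4\theta|y_i|^2+2(v^\top y_i)^2$. Therefore

$$
y_i^\top Yy_i\ge\tfrac18|y_i|^2-2C_2(v^\top y_i)^2.
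$$

The last terms are controlled by $\sum_i\pi_i(v^\top y_i)^2\le\|S\|\le\lambda w_1$.

By (E1), at most $C_1/(c_1\theta)$ indices are not regular. Consider the decomposition

$$
\lambda W=\sum_i\pi_iy_iy_i^\top+(1-b)\delta\delta^\top.
$$

Each rank-one summand $B$ has trace at most $\lambda w_1$, and thus $\operatorname{Tr}(YB)\ge\frac18\operatorname{Tr}B-(C_1+1)\lambda w_1$. Use this bound for the last summand and for the indices that are not regular. Summing all terms proves (20).

The normalized eigenvalues of $R$ are $r_j=(1+w_j)/(1+U/K)$. By the Cauchy–Schwarz inequality, $\sum_j|r_j-1|\le\sqrt{K\varepsilon}$. Since $\operatorname{Tr}Y=0$, we obtain

$$
\operatorname{Tr}(YW)\le C_1(1+U/K)\sqrt{K\varepsilon},\qquad w_1\le U/K+(1+U/K)\sqrt{K\varepsilon}.
$$

Together with (20), these give

$$
U\le CU/K+C\sqrt{\varepsilon/K}\,U+C\sqrt{K\varepsilon}.
$$

For small $c_2$ and large $N_0$, it follows that $U\le C\sqrt{K\varepsilon}\le C\sqrt{N\varepsilon}$. Finally, $\ell\le2V/N\le C\sqrt{\varepsilon/N}$, which is at most $1/2$ for small $c_2$. Thus $A>K+1$ and $\ell q\le2\ell^2\le C\varepsilon/N$. ∎

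### C. Proof for Theorem 2

Here and in Appendix D, the constants $C$ do not depend on $c_*$ or $c_0$. We choose $c_*\le1$ sufficiently small, and then $c_0\le c_2/\kappa$ sufficiently small in terms of $c_*$. Since $\varepsilon\ge K/N$, we have $\Delta^2\le c_*K$.

Consider a stationary point with $\gamma\ge\alpha$ and $e_R\le\varepsilon$. By Lemma 12, $A>K+1$ and $\ell^2\le\ell q\le C\varepsilon/N$. If $N\le K/2$, then (C2) holds. If $N>K/2$, then $\ell^2\le Cc_0$, and (C1) holds because $G\ge A$. In either case, Lemma 10 gives

$$
|m|^2/\lambda\le Cq,\qquad 1/\lambda\le CNq/K.
$$

Since $\rho=N\ell/(K+1)$, we also have $\rho\le C\sqrt{\varepsilon/K}$ and $\rho q\le C\varepsilon/K$. Substituting $|\delta|^2\le2|m|^2+2\Delta^2$ into (10) yields

$$
b\le C\sqrt{\frac\varepsilon K}+C\frac\varepsilon K+C\frac{N\varepsilon}{K^2}\Delta^2\le C(\sqrt{c_0}+c_*)\le\frac18.
$$

Suppose that $N\le K/2$. Then $\mu=bm+(1-b)t$, with $m$ in the span of the $z_i$. By (E3), $|\mu|^2\ge(7/8)^2c_1\Delta^2$.

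Suppose that $N>K/2$. Lemmas 10 and 11(b) give $|m|^2\le CK/N$. This is at most $\Delta^2$, because $\Delta^2\ge c_*K/(c_0N)$. Hence $|\mu-t|=b|\delta|\le\Delta/4$, and $|\mu|\ge3\Delta/4$.

In both cases $e_\mu\ge c\Delta^2$. The event of Lemma 9 does not depend on $(\alpha,\gamma)$, so the conclusion is simultaneous. ∎

### D. Proof for Theorem 3

Use the event of Lemma 9 for the target $0$. It supplies (E1), (E4) and $|z_i|^2\ge c_1K$. Now let $t$ be any vector with $|t|\le\Delta$, and consider a stationary point with $\gamma\ge\alpha$ and $e_R\le\varepsilon\le c_0N$. By Lemma 12,

$$
\ell\le C\sqrt{c_0},\qquad V\le U\le C\sqrt{N\varepsilon}.
$$

In particular, (C1) holds.

Choose $i$ with $\pi_i\tau_i=\omega$, and put $v=x_i/|x_i|$ and $h=|x_i|$. As in Lemma 10, $b|m|\le h/2$. Since $h^2\ge c_1K/\kappa$, we have $\Delta\le h/4$ for small $c_*$. Therefore $v^\top(x_i-\mu)\ge h/4$. By (16), $v^\top Mv\le\lambda+3C_1K\omega+2\Delta^2$. The first inequality in (19) now gives

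$$
c_1K\omega\le16\,\ell\left(\lambda+3C_1K\omega+2\Delta^2\right).
$$

For small $c_0$, this implies $K\omega\le C\ell(\lambda+\Delta^2)$, and hence $|m|^2\le C\ell\lambda+\Delta^2$. Lemma 11(b) applies and gives $\ell\lambda\le CK/N$. Since $\Delta^2\ge c_*K/(c_0\kappa N)$, we conclude that $|m|\le2\Delta$ and $|\delta|\le3\Delta$.

Next, for small $c_*$,

$$
\lambda U\ge\operatorname{Tr}S=\sum_i\pi_i|x_i|^2-|m|^2\ge\frac{c_1K}{\kappa}-4\Delta^2\ge\frac{c_1K}{2\kappa}.
$$

Thus $\rho/\lambda=V/(K\lambda)\le CUV/K^2\le CN\varepsilon/K^2$. Also, $\rho=V/K\le C\sqrt{c_0}$. By (10), $b\le C(\sqrt{c_0}+c_*)\le1/12$. Hence $|\mu-t|=b|\delta|\le\Delta/4$. ∎

### E. Proof for Theorem 5

Since $G\ge2\gamma$, (9) gives $\xi/(1+\xi)\le2\gamma/A$, that is, $\xi\le\xi_0$. Lemmas 10 and 11(a) give

$$
\|S\|+|m|^2\le C\lambda q,\qquad \lambda q\le CK/N.
$$

We claim that

$$
(1-b)|\delta|^2\le C\lambda(q+\xi).\tag{21}
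$$

Under (C1), we have $q\le1$, and so $(1-b)|\delta|^2\le\xi(\lambda+\|S\|)\le C\lambda\xi$.

Under (C2), (E3) provides a unit vector $v$ orthogonal to all the samples with $(v^\top t)^2\ge c_1|t|^2$. Since $Sv=0$ and $v^\top m=0$, the Cauchy–Schwarz inequality gives $\xi\ge c_1(1-b)|t|^2/\lambda$. Together with $|\delta|^2\le2|m|^2+2|t|^2$, this proves (21).

Now $\mu=m-(1-b)\delta$, so

$$
e_\mu\le\kappa|\mu|^2\le C\lambda(q+\xi)\le C\frac KN\left(1+\frac{\xi_0}{q}\right).
$$

For the shape, (21) gives $w_1\le C(q+\xi)$. Eigenvalue interlacing gives $w_j\le\|S\|/\lambda\le Cq$ for $j\ge2$, and at most $N$ eigenvalues are nonzero. The function $\phi(w)=w^2/(1+w)$ is increasing with derivative at most one on $[0,\infty)$. It satisfies $\phi(Cq)\le C^2\phi(q)=C^2\ell q$ for $C\ge1$. By (18),

$$
\mathcal E(R,I)\le U-V=\sum_j\phi(w_j)\le C(N\ell q+\xi_0).\qquad∎
$$

### F. Proof for Theorem 7

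We follow the geodesic convexity method of [6], [9], [20]. Regard (14) as a scale-invariant function of $\Sigma\succ0$. Each ray of such matrices corresponds to exactly one pair $(\mu,R)$, and stationary points correspond as well.

Consider a curve $\Sigma(u)=P\operatorname{diag}(e^{u\eta_1},\dots,e^{u\eta_{K+1}})P^\top$, where $P$ is invertible and $\eta_1\ge\dots\ge\eta_{K+1}$ are not all equal. Along it,

$$
F=\text{const}+Au\sum_k\eta_k+\sum_ja_j\log\sum_ke^{-u\eta_k}\left(P^{-1}B_jP^{-\top}\right)_{kk},
$$

which is convex and real analytic in $u$. Let $E_k$ be the span of the first $k$ columns of $P$, and let $a(E_k)$ be the sum of the $a_j$ for which $E_k$ contains the range of $B_j$. Since $\sum_ja_j=A(K+1)$, summation by parts shows that the limiting slope as $u\to+\infty$ is

$$
\sum_{k=1}^K(\eta_k-\eta_{k+1})\left(Ak-a(E_k)\right).\tag{22}
$$

If $E_k$ contains the range of $\bar T$, then $k=K$ and $E_k$ contains no augmented point. In this case $a(E_k)=2\alpha K\le(A-N)(K+1)<AK$, because $A<N(K+1)$. Otherwise, general position shows that $E_k$ contains at most $k$ augmented points. Each has weight less than $A$, so again $a(E_k)<Ak$.

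Hence (22) is positive. Reversing the curve shows that $F\to+\infty$ in both directions. An analytic convex function with this property is strictly convex. Any two nonproportional positive definite matrices lie on such a curve, so there is at most one stationary ray.

The sublevel sets of $F$ in $\{\det\Sigma=1\}$ are compact. Otherwise there would be traceless symmetric matrices $H_n$ of norm one and numbers $u_n\to\infty$ with $F(e^{u_nH_n})$ bounded above. By convexity and continuity, a limit point $H$ of the $H_n$ would have $F(e^{uH})$ bounded above on $u\ge0$. This contradicts the positivity of (22). Thus a minimizer exists, and its ray is the stationary one.

Finally, $\Sigma^+\succ0$ because $\bar T+\bar x_1\bar x_1^\top\succ0$. Bounding each logarithm of a trace in (14) by its tangent at the current $\Sigma$ gives the surrogate

$$
A\log\det\Sigma'+A\operatorname{Tr}(\Sigma'^{-1}\Sigma^+)+\text{const},
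$$

whose unique minimizer over $\Sigma'\succ0$ is $\Sigma^+$. Hence $F(\Sigma^+)<F(\Sigma)$ unless $\Sigma^+=\Sigma$, which is the stationarity equation. The update is continuous, and the iterates remain in a compact set modulo scale. Every limit point therefore satisfies $F(\Sigma^+)=F(\Sigma)$ and is stationary. By uniqueness, the normalized iterates converge. ∎
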